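# Model Free Safe Dosing of Incrementally Passive Patients at a Nearly Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A clinician who doses heparin observes neither the drug level nor the law by which the drug is cleared. The guarantee of He and Mintz (2023) for this problem is asymptotic, and it assumes that a one compartment model is correct and that the doses identify it. We show that safe dosing needs neither assumption. We consider all time invariant patients who start drug free, satisfy an incremental passivity inequality, eliminate a minimal fraction of the drug, and respond linearly to its level with a bounded mean lag. The class includes networks with any number of hidden compartments, linear transport, and saturable elimination in each compartment. Suppose that the baseline and three constants of the class are known, that the therapeutic range has half width $w$, and that each period brings one lab value with Gaussian error of size $\sigma\ge w$. We give one explicit protocol that, with probability $1-\delta$, never overdoses in $T$ periods and keeps the patient in range from period $O(\sigma^4w^{-6}\log^6(T/\delta))$ onward. The bound does not depend on the number of compartments or on how long they hold the drug. The rate is optimal for the class up to logarithms. For narrow ranges, long horizons and small enough passivity and elimination constants, every safe policy leaves some patient below range for $\Omega(\sigma^4w^{-6}\log^2T)$ periods. Without passivity this number becomes $\Omega(T^{1/4})$.

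**Key words:** personalized healthcare, safe reinforcement learning, incremental passivity, minimax rates

## 1. Introduction

Many sequential decisions must be kept safe while both the state of a system and its dynamics are unknown. Drug titration is a basic example. Doses are nonnegative, so an excess must be waited out. Lab errors may be as wide as the therapeutic range, so a single measurement says little. Drug that has left the blood may be gone, or it may be stored in a tissue from which it will return much later.

He and Mintz (2023) approach this problem for heparin through a model. They fit a one compartment system with saturable elimination and optimize doses over scenarios weighted by likelihood. Their dose sequences are asymptotically optimal if the model is correct and a sufficient excitation condition holds. Part of their motivation is that the safety of model free methods is hard to certify. Three questions remain. Can safety be certified from the first dose? How much must be known about the patient to do so? What does the guarantee cost in time out of range?

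We answer these questions for a nonparametric class of patients. It is enough to know that the patient dissipates differences between dose histories, eliminates some drug, and responds without a long lag. A two line protocol that estimates no state and no parameter is then safe. Its time below range is of order $\sigma^4/w^6$ up to logarithms, and for narrow ranges and long horizons no policy improves on that order over the class.

### 1.1. Saturation and Hidden Compartments

Heparin is cleared by a fast saturable route, which involves binding to cells, and by a slow first order route (Hirsh et al. 2001). Once the fast route is saturated, a small error in the dose rate accumulates from period to period. Detecting a change of size $w$ takes about $n=\sigma^2/w^2$ labs, so an unexpected inflow of only $w/n$ per period can cause an overdose before it is noticed.

Hidden compartments can supply such an inflow. They can also return the fluctuations that a feedback rule creates when it reacts to lab errors. A safety proof has to show that these echoes never pile up, however many compartments there are.

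### 1.2. Related Literature

Adaptive control of compartmental drug models with nonnegative inputs has been developed by Hui et al. (2005) and Haddad et al. (2008, 2010), including systems with unknown delays. Those results give asymptotic regulation or ultimate boundedness. Bianchi and Dörfler (2025) prove asymptotic convergence of feedback optimization for monotone plants without time scale separation. Funnel control (Berger et al. 2025) gives transient guarantees without a model, including for infinite dimensional passive systems (Hastir and Reis 2026). It acts on the measured error, so it does not certify a band narrower than the measurement noise.

Safe learning methods such as those of Berkenkamp et al. (2017) and Dean et al. (2019) observe the state. Lefringhausen et al. (2026) treat latent states and unknown dynamics together, and certify safety under the posterior of a parametric model. Saligrama (2026) shows that safe adaptation is limited by the information available before an irreversible action. Our lower bounds use the same kind of stopped change of measure, which is also standard in change detection and bandits (Lai 1998, Kaufmann et al. 2016). We know of no earlier minimax rate for safe regulation of a nonlinear class with unbounded hidden dimension.

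Several of our tools are classical. Energy estimates for passive loops go back to Zames (1966), and Jayawardhana et al. (2007) apply incremental passivity to proportional-integral control. Comparing a trajectory with its own time translate is standard for monotone evolution equations (Brezis 1973). Our integrator has a power law memory, as in fractional order control (Podlubny 1999). Our Gaussian inequality combines the Maurey–Pisier interpolation (Pisier 1986) with a cancellation for antisymmetric matrices that is familiar from analysis on Wiener space (Cruzeiro and Malliavin 1996).

### 1.3. Contributions

All results assume a drug free start, a known baseline, and one lab per period with independent Gaussian error.

1. We define a class of patients by three input-output conditions. It contains the model of He and Mintz and saturable networks with linear transport of every size (Proposition 1).
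2. We give a protocol that needs only the constants in these conditions. With high probability it never overdoses, and it is in range after $\tilde O(\sigma^4/w^6)$ periods when $\sigma\ge w$ (Theorem 1). No excitation or identifiability condition is used.
3. We prove that this order is optimal for narrow ranges and long horizons, and that passivity cannot simply be dropped (Theorem 2).
4. For networks with linear transport alone we prove a lower bound of order $\sigma^2/w^3$ (Theorem 3). The exact exponent for that subclass remains open.

### 1.4. Paper Overview

Section 2 describes the patients. Section 3 presents the protocol and its guarantee. Section 4 gives the lower bounds, and Section 5 concludes. Complete proofs are in the appendix.

## 2. Model Description

All sequences vanish at times $t\le0$, and $S$ denotes the delay $(Sf)_t=f_{t-1}$. Norms and inner products are Euclidean unless marked otherwise.

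A patient consists of a causal map from doses $u_t\ge0$ to drug levels $x_t$, together with weights $\phi_j\ge0$, $j\ge1$, that sum to one. Causal means that $x_t$ depends only on $u_1,\dots,u_t$. The effect and the lab value are

$$y_t=(\Lambda x)_t=\sum_{j\ge1}\phi_jx_{t-j},\qquad \tilde y_t=y_t+\xi_t,$$

where the $\xi_t$ are independent $N(0,\sigma^2)$. A policy, which may be randomized, chooses $u_t$ after seeing $\tilde y_1,\dots,\tilde y_t$. The effect is measured from baseline and scaled so that the therapeutic range is $[1-w,1+w]$.

**Definition 1.** Treatment *succeeds* if $y_t\le1+w$ for all $t\le T$, and $y_t<1-w$ for at most $\tau$ periods $t\le T$. A policy is *$(\tau,\delta)$-safe* for a class if it succeeds with probability at least $1-\delta$ on every patient in the class. We write $\tau^*$ for the least $\tau$ for which such a policy exists.

### 2.1. Passive Patients

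Fix constants $a,\kappa\in(0,1]$ and $m\ge1$.

**Assumption 1.** If doses $u$ produce levels $x$, then $Su$ produces $Sx$. Moreover $\sum_j j\phi_j\le m$.

**Assumption 2.** Take any two dose sequences and any $t$. Let $\Delta u$ and $\Delta x$ be the differences of the doses and of the levels, both set to zero outside $[1,t]$. Then

$$\langle\Delta u,\Delta x\rangle\ge a\|\Delta u\|^2+a\|\Delta x-S\Delta x\|^2 .$$

This is a strict form of incremental passivity. It does not require the effect of a dose to fade. For example, the integrator $x_t=x_{t-1}+u_t$ satisfies it.

**Assumption 3.** For every $M\in(0,2]$, if $x_i\le M$ for all $i<t$ and $u_t\le\kappa M$, then $x_t\le M$.

In words, a small enough dose cannot push the level above its earlier maximum. We write $\mathcal C(a,m,\kappa)$ for the class of patients who satisfy Assumptions 1–3.

### 2.2. Compartmental Networks

Let $z_t\in\mathbb R_+^d$ list the amounts of drug in $d$ compartments, the first of which is plasma:

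$$z_t=\Gamma h(z_{t-1})+bu_te_1,\qquad x_t=z_{t,1}.\tag{1}$$

The transport matrix $\Gamma$ is nonnegative with column sums at most one. Elimination acts coordinatewise through nondecreasing 1-Lipschitz functions $h_i$ with $h_i(0)=0$.

**Proposition 1.** *Suppose $b\in[b_0,1]$, $\sum_{i\ne1}\Gamma_{i1}\le1-p_0$, and $h_1(x)\le(1-\kappa)x$ on $[0,2]$, where $b_0,p_0>0$. With any lag weights of mean at most $m$, the patient (1) belongs to $\mathcal C(a,m,\kappa)$ for $a=\min\{b_0/4,\,p_0/8\}$.*

The hypotheses concern plasma only. They do not restrict $d$, the residence times in other compartments, or the pattern of recirculation.

The model of He and Mintz has $d=1$, $\Gamma=1$ and $h_1(x)=\max\{\alpha x,x-k\}$. Their lab quantity is the aPTT. Its excess over baseline follows a stable linear recursion with nonnegative coefficients driven by $x$. For a patient who starts at homeostasis, the excess is therefore a multiple of $\Lambda x$, once lab indices are shifted by one. After rescaling, Proposition 1 applies with $\kappa=\min\{1-\alpha,k/2\}$. Their range of 1.5 to 2.5 times baseline corresponds to $w=1/2$.

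## 3. Dose Design

### 3.1. Adaptive Dosing Algorithm

The protocol follows a slowly rising target. Its base rate is a weighted sum of all earlier base rates, corrected by the latest lab.

**Algorithm 1 (Harmonic Titration).** Given a constant $C_0$, set

$$\ell=\log\frac T\delta,\quad n=\Big\lceil\frac{C_0\sigma^2\ell^3}{w^2}\Big\rceil,\quad L=\Big\lceil\frac{C_0n^2}{w^2}\Big\rceil,\quad\eta=\frac{\ell}{n^2},\quad K=8m^2\eta,\quad B=7\sigma\sqrt\ell .$$

Let $r_t=\min\{t/L,1\}$ and $\mu_j=1/(j(j+1))$. In period $t$, observe $\tilde y_t$, compute

$$v_t=\Big[\sum_{j\ge1}\mu_jv_{t-j}+\eta(r_t-\tilde y_t)\Big]_+,\qquad u_t=\big[v_t+K(B+r_t-\tilde y_t)\big]_+,$$

and give the dose $u_t$.

### 3.2. Sensitivity to Lab Errors

To compare different runs of the protocol, consider the loop with general inputs $\rho$ and $g$:

$$v_i=\Big[\sum_{j\ge1}\mu_jv_{i-j}+\eta(\rho_i-y_i)\Big]_+,\qquad u_i=v_i-Ky_i+g_i\ge0 .\tag{2}$$

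As long as its dose is not clipped, Algorithm 1 is (2) with $\rho=r-\xi$ and $g=K(B+r-\xi)$. Define the accumulator

$$V_t=\sum_{j\ge0}\frac{v_{t-j}}{j+1}.$$

Put $N=2T+1$. For $f\in\mathbb R^N$, let $\hat f(\omega)$ be its unitary discrete Fourier transform, with frequencies in $(-\pi,\pi)$. Define

$$\|f\|_*^2=\sum_\omega q(\omega)|\hat f(\omega)|^2,\qquad q(\omega)=\frac{\eta}{\eta+|\omega|}.$$

Throughout, $C$ denotes constants that depend only on $a$ and $m$.

**Proposition 2.** *Let Assumptions 1 and 2 hold, with $Km^2\le a/2$ and $\delta\le1/8$. Suppose two trajectories satisfy (2) through period $t\le T$. Let $\Delta\rho,\Delta g\in\mathbb R^N$ agree with the differences of their inputs on $[1,t]$. Then*

$$\max\Big\{|\Delta x_t|,\ \frac{|\Delta v_t|}{\sqrt\eta},\ \frac{|\Delta V_t|}{\eta n}\Big\}\le C\big(\|\Delta\rho\|_*+K^{-1/2}\|\Delta g\|\big).$$

Since $q(0)=1$, ordinary Gaussian concentration only bounds the fluctuation of $x_t$ by a multiple of $\sigma$, which is wider than the range. However, $q$ is large only at low frequencies, and a short time shift barely rotates those frequencies. The next proposition exploits this.

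**Proposition 3.** *Let $\xi\sim N(0,\sigma^2I_N)$. Let $A$ be a real antisymmetric matrix with $\|A\|\le\pi$, and put $|A|=(A^\top A)^{1/2}$. Let $Q$ be positive semidefinite and commute with $A$. If $|F(z)-F(z')|\le\|Q^{1/2}(z-z')\|$ for all $z,z'$, then for every $p\ge2$,*

$$\|F(e^A\xi)-F(\xi)\|_{L^p}\le5\sigma\sqrt p\;\big\|Q|A|\big\|^{1/2}.$$

The distance from $\xi$ to $e^A\xi$ can grow like $\sqrt N$, but the bound does not involve $N$.

### 3.3. Finite Time Safety

**Theorem 1.** *There is $C_0=C_0(a,m,\kappa)$ with the following property. Let $0<w\le1/2$, $\sigma\ge w$, $\delta\le1/8$ and $T\ge L$. For every patient in $\mathcal C(a,m,\kappa)$, Algorithm 1 satisfies*

$$\mathbb P\big(|y_t-r_t|\le w\text{ for all }t\le T\big)\ge1-\delta .$$

*On this event the patient is never above range and is in range at every $t\in[L,T]$, where*

$$L=O\Big(\frac{\sigma^4}{w^6}\log^6\frac T\delta\Big).$$

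Propositions 2 and 3 show that $x$, $v$ and $V$ change little over any $n$ periods. The change in $V$ records the average tracking error over those periods, so that average is small. Because $x$ changes little, the error is then small in every single period.

A noise level below $w$ can be raised to $w$ by adding artificial noise. If $T<L$, giving no drug is trivially $(L,\delta)$-safe. Hence $\tau^*\le L$ for every horizon.

## 4. Limits of Safe Dosing

### 4.1. Minimax Optimality

In this section $c>0$ is an absolute constant.

**Theorem 2.** *Let $a\le1/16$, $\kappa\le1/10$, $w\le1/500$, $\delta\le1/8$ and $\sigma^2\log T\ge4000w^2$. For the class $\mathcal C(a,m,\kappa)$,*

$$\tau^*\ge c\min\Big\{\frac{\sigma^4\log^2T}{w^6},\ T^{1/4}\Big\}.$$

*For the class defined by Assumptions 1 and 3 alone, $\tau^*\ge cT^{1/4}$.*

The hard patients have saturable clearance, a slow first order route, and a binding site that eventually fills. The overflow from the site returns to plasma after a delay. These patients create no drug, and their levels increase with their doses.

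Passivity allows a site that fills after about $\tau$ periods to release a flow of order $\tau^{-1/2}$. Safety requires that flow to be below about $w/n$, with $n$ the detection time of Section 1.1. This forces $\tau\gtrsim n^2/w^2$.

**Corollary 1.** *Under the hypotheses of Theorem 2, suppose also that $\sigma\ge w$ and $T^{1/4}\ge\sigma^4w^{-6}\log^2T$. Then, for $\mathcal C(a,m,\kappa)$,*

$$c\,\frac{\sigma^4}{w^6}\log^2T\le\tau^*\le C_1(a,m,\kappa)\,\frac{\sigma^4}{w^6}\log^6\frac T\delta .$$

### 4.2. Networks with Linear Transport

The binding site above is not of the form (1). Even within (1), safe dosing costs polynomially more than the $\sigma^2/w^2$ labs needed to measure one level.

**Theorem 3.** *Let $w\le1/500$, $\delta\le1/100$ and $\sigma^2\log(1/\delta)\ge30w^2$. For the networks of Proposition 1 with $b=1$, $p_0=\kappa=1/2$ and $y_t=x_{t-1}$,*

$$\tau^*\ge c\min\Big\{\frac{\sigma^2\log(1/\delta)}{w^3},\ T\Big\}.$$

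### 4.3. Managerial Insights

1. *Safety does not require identifying the patient.* Three structural bounds are enough to certify a protocol from its first dose.
2. *Faster guarantees require stronger assumptions.* In the regime of Corollary 1, better estimation or optimization can improve the worst case of Algorithm 1 only by constant and logarithmic factors.
3. *Stable labs do not justify ending monitoring.* In Theorem 2 a patient can be indistinguishable from a one compartment patient for a long time before stored drug returns.

## 5. Conclusion

One model free protocol safely titrates every patient in $\mathcal C(a,m,\kappa)$. For narrow ranges and long horizons, its time below range is minimax up to logarithms.

These are worst case rates. The constants have not been optimized, and Algorithm 1 has not been evaluated clinically. The proofs do not cover non-Gaussian errors, missing labs, an unknown baseline or a nonlinear response. For networks with linear transport, the exponent of $1/w$ lies between 3 and 6.

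## Appendix. Proofs of Results in Text

### Proof of Proposition 1

Time invariance is immediate. Let $f_j$ be the total $\Gamma$-weight of the paths that start in compartment 1 and first return there after $j$ steps. Put $\bar f=\sum_{i\ne1}\Gamma_{i1}$. Since column sums are at most one, $f_1\le1-\bar f$ and $\sum_{j\ge2}f_j\le\bar f$.

Write $x_i=bu_i+f_1h_1(x_{i-1})+R_i$. Unrolling (1) in the other compartments gives

$$R_i\le\sum_{j\ge2}f_jh_1(x_{i-j}),\qquad|\Delta R_i|\le\sum_{j\ge2}f_j|\Delta x_{i-j}|.$$

The first inequality gives Assumption 3. The second gives $\|\Delta R\|\le\bar f\|\Delta x\|$ on $[1,t]$. Hence $\|\Delta x-b\Delta u\|\le\|\Delta x\|$, which is equivalent to

$$\langle\Delta u,\Delta x\rangle\ge\tfrac b2\|\Delta u\|^2 .$$

Next, $f_1\Delta h_1(x_{i-1})=(1-\bar f)\theta_i\Delta x_{i-1}$ for some $\theta_i\in[0,1]$. For real $X,Y$ and $\theta\in[0,1]$,

$$X(X-\theta Y)\ge\tfrac12(X^2-Y^2)+\tfrac14(X-Y)^2,$$

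as one checks at $\theta=0$ and $\theta=1$. Therefore

$$b\langle\Delta u,\Delta x\rangle\ge(1-\bar f)\sum_{i\le t}\Delta x_i(\Delta x_i-\theta_i\Delta x_{i-1})\ge\frac{p_0}4\|\Delta x-S\Delta x\|^2 .$$

Averaging the two bounds on $\langle\Delta u,\Delta x\rangle$ proves Assumption 2. ∎

### Proof of Proposition 2

Set $\Delta u,\Delta v,\Delta x$ to zero outside $[1,t]$. The first equation of (2) can be written as

$$V_i-V_{i-1}=v_i-\sum_j\mu_jv_{i-j}=\eta(\rho_i-y_i)+\nu_i,\qquad \nu_i\ge0,\quad v_i\ge0,\quad\nu_iv_i=0.\tag{3}$$

In particular $\Delta\nu_i\Delta v_i\le0$. Since $\sum_j\mu_j=1$, it follows that

$$H:=\frac12\sum_j\mu_j\|\Delta v-S^j\Delta v\|^2=\Big\langle\Delta v,\ \Delta v-\sum_j\mu_jS^j\Delta v\Big\rangle\le\eta\langle\Delta v,\Delta\rho-\Lambda\Delta x\rangle.\tag{4}$$

*Step 1: three lower bounds on $H$.* The term $j=1$ gives $\|\Delta v-S\Delta v\|\le2\sqrt H$.

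Keeping only the coordinates after $t$, and using $\sum_{j>i}\mu_j=1/(i+1)$, gives $2H\ge\sum_{i\ge0}\Delta v_{t-i}^2/(i+1)$. By Cauchy–Schwarz and $1+\log T\le\ell$,

$$\Delta v_t^2\le2H,\qquad\Delta V_t^2\le2\ell H.\tag{5}$$

For $j\le T$, the shift $S^j\Delta v$ coincides with the cyclic shift in $\mathbb R^N$. Each nonzero frequency has $1\le\lfloor\pi/|\omega|\rfloor\le T$, and $\mu_j(1-\cos j\omega)\ge\omega^2/\pi^2$ for $j\le\pi/|\omega|$. Hence

$$H\ge\sum_\omega|\widehat{\Delta v}(\omega)|^2\sum_{j\le T}\mu_j(1-\cos j\omega)\ge\frac1{2\pi}\sum_\omega|\omega|\,|\widehat{\Delta v}(\omega)|^2 .$$

Since $1/q(\omega)=1+|\omega|/\eta$, Cauchy–Schwarz yields

$$\langle\Delta v,\Delta\rho\rangle\le\|\Delta\rho\|_*\big(\|\Delta v\|^2+2\pi H/\eta\big)^{1/2}.\tag{6}$$

*Step 2: the energy balance.* For finitely supported $f$, Assumption 1 bounds both $\|(I-\Lambda)f\|$ and $\|(I-\Lambda)^\top f\|$ by $m\|f-Sf\|$. Put $G=\|\Delta x-S\Delta x\|$. Using (4) for the first line,

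$$\langle\Delta v,\Delta x\rangle\le\langle\Delta v,\Delta\rho\rangle-H/\eta+2m\sqrt H\,\|\Delta x\|,$$

$$\langle\Lambda\Delta x,\Delta x\rangle\ge\|\Delta x\|^2-mG\|\Delta x\|.$$

On $[1,t]$ we have $\Delta u=\Delta v-K\Lambda\Delta x+\Delta g$. Define

$$E=a\|\Delta u\|^2+aG^2+H/\eta+K\|\Delta x\|^2 .$$

Assumption 2 then gives

$$E\le\langle\Delta v,\Delta\rho\rangle+\langle\Delta g,\Delta x\rangle+2m\sqrt H\,\|\Delta x\|+KmG\|\Delta x\|.$$

The last two terms are at most

$$\frac H{2\eta}+2m^2\eta\|\Delta x\|^2+\frac K4\|\Delta x\|^2+Km^2G^2\le\frac E2 .$$

Let $Z=\|\Delta\rho\|_*+K^{-1/2}\|\Delta g\|$. The dose equation gives $\|\Delta v\|^2\le3E/a+3Z^2$. Together with (6),

$$\frac E2\le Z\big((3/a+2\pi)E+3Z^2\big)^{1/2}+Z\sqrt E ,$$

so $E\le CZ^2$. Finally $\Delta x_t^2\le G^2\le E/a$. The other two bounds follow from (5), because $H\le\eta E$ and $\ell=\eta n^2$. ∎

### Proof of Proposition 3

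By scaling take $\sigma=1$. Mollification preserves the hypothesis and approximates $F$ uniformly, so we may assume that $F$ has bounded first and second derivatives. Put $\beta=\|Q|A|\|^{1/2}$ and $\Theta=(|A|/\pi)^{1/2}$. Then $0\preceq\Theta\preceq I$, and $\Theta$ commutes with $A$ and $Q$.

Let $\zeta$ be an independent copy of $\xi$. For $\alpha\in[0,1]$ define

$$\xi_\alpha=\cos(\alpha\Theta)\xi+\sin(\alpha\Theta)\zeta,\qquad\zeta_\alpha=-\sin(\alpha\Theta)\xi+\cos(\alpha\Theta)\zeta .$$

For each $\alpha$ these are independent standard Gaussian vectors. Conditioning on $\xi_\alpha$ shows that, for every matrix $R$,

$$\|\langle\nabla F(\xi_\alpha),R\zeta_\alpha\rangle\|_{L^p}\le\sqrt p\,\|Q^{1/2}R\|.\tag{7}$$

Define $\bar F(\xi)=\mathbb E_\zeta F(\xi_1)$. Since $d\xi_\alpha/d\alpha=\Theta\zeta_\alpha$, integrating (7) and applying Jensen's inequality gives

$$\|\bar F(\xi)-F(\xi)\|_{L^p}\le\beta\sqrt{p/\pi}.\tag{8}$$

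Now take $R=A\cos\Theta\,(\sin\Theta)^+$, where $+$ denotes the pseudoinverse. The matrices $A$ and $\sin\Theta$ have the same kernel, and $(\sin\Theta)\xi=(\cos\Theta)\zeta-\zeta_1$. Therefore

$$\langle\nabla\bar F(\xi),A\xi\rangle=\mathbb E_\zeta\langle\nabla F(\xi_1),R(\sin\Theta)\xi\rangle=\mathbb E_\zeta\langle\nabla F(\xi_1),R(\cos\Theta)\zeta\rangle-\mathbb E_\zeta\langle\nabla F(\xi_1),R\zeta_1\rangle .$$

Gaussian integration by parts turns the first term on the right into

$$\sum_{i,j}(A\cos^2\Theta)_{ij}\,\mathbb E_\zeta\,\partial_i\partial_jF(\xi_1).$$

This is zero, because $A\cos^2\Theta$ is antisymmetric.

The inequality $\sin\theta\ge2\theta/\pi$ on $[0,1]$ gives $R^\top R\preceq(\pi^3/4)|A|\preceq9|A|$. By (7) and Jensen's inequality, $\|\langle\nabla\bar F(\xi),A\xi\rangle\|_{L^p}\le3\beta\sqrt p$.

Each $e^{\alpha A}\xi$ is standard Gaussian. Integrating over $\alpha\in[0,1]$ therefore gives $\|\bar F(e^A\xi)-\bar F(\xi)\|_{L^p}\le3\beta\sqrt p$. Applying (8) at $\xi$ and at $e^A\xi$ completes the proof. ∎

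### Proof of Theorem 1

Put $\varepsilon=w/8$. For large $C_0$ we have

$$n\ge m,\qquad Km^2\le a/2,\qquad n/L\le\varepsilon,\qquad\sqrt\eta\,\varepsilon+2KB\le\kappa\varepsilon.\tag{9}$$

Pad the lab errors with independent copies to obtain $\xi\in\mathbb R^N$. For $z\in\mathbb R^N$, consider (2) with inputs $\rho=r-z$ and $g=K(B+r-z)$. Let $\Omega_t$ be the set of $z$ for which the resulting doses are nonnegative through period $t$.

Let $F_t$ stand for any of $x_t$, $v_t/\sqrt\eta$ and $V_t/(\eta n)$, viewed as a function on $\Omega_t$. By Proposition 2, $F_t$ is 1-Lipschitz for the norm $\|Q^{1/2}\cdot\|$, where $Q$ has Fourier multiplier $C(q+K)$. Extend it to $\mathbb R^N$ with the same constant by the formula $\inf_{z'\in\Omega_t}\{F_t(z')+\|Q^{1/2}(z-z')\|\}$, or by zero if $\Omega_t$ is empty.

For $1\le s\le n$, let $U_s$ be the cyclic shift by $s$. Since $N$ is odd, $\omega s$ has a representative $\vartheta(\omega)\in(-\pi,\pi)$ modulo $2\pi$, and $\vartheta$ is an odd function. Thus $U_s=e^A$ for the real antisymmetric matrix $A$ with multiplier $-i\vartheta(\omega)$. It commutes with $Q$. Because $|\vartheta(\omega)|\le\min\{\pi,n|\omega|\}$,

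$$\|Q|A|\|\le C(\eta n+\pi K)\le C\ell/n.\tag{10}$$

*Step 1: a good event.* We claim that with probability at least $1-\delta$ the following hold for all $t\le T$, all $s\le n$ and all three choices of $F_t$.

- (i) $|F_t(U_s\xi)-F_t(\xi)|\le\varepsilon/2$.
- (ii) $\|\mathbf 1_{[1,s]}U_s\xi\|_*\le C\sigma\sqrt{\ell^3/n}$.
- (iii) $\max_{i\le N}|\xi_i|\le6\sigma\sqrt\ell$.
- (iv) $|\sum_{t-n<i\le t}\xi_i|\le n\varepsilon$ when $t\ge n$.

Take $p=4\ell$. A random variable exceeds $e$ times its $L^p$ norm with probability at most $(\delta/T)^4$. There are at most $8T^2$ variables above, so it suffices to bound their norms.

For (i), Proposition 3 and (10) give the bound $C\sigma\ell/\sqrt n\le Cw/\sqrt{C_0}$.

For (ii), the $L^p$ norm of a Hilbert norm of a centered Gaussian vector is at most $\sqrt p$ times its $L^2$ norm. Using $N\ge L\ge n^2$, the second moment is

$$\frac{\sigma^2s}{N}\sum_\omega q(\omega)\le\sigma^2n\Big(\frac1N+\eta\ell\Big)\le\frac{2\sigma^2\ell^2}{n}.$$

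The variables in (iii) and (iv) have norms at most $\sigma\sqrt p$ and $\sigma\sqrt{pn}$. This proves the claim for large $C_0$.

Fix $\xi$ in this event. Unless another argument is shown, trajectories are driven by $\xi$. Put $e_i=x_i-r_i$. We prove by induction on $t$ that

$$\xi,U_1\xi,\dots,U_n\xi\in\Omega_t\qquad\text{and}\qquad|e_i|\le6\varepsilon\ \text{ for all }i\le t.\tag{11}$$

The case $t=0$ is trivial. Assume (11) at $t-1$.

*Step 2: the doses are nonnegative.* Let $z$ be $\xi$ or some $U_s\xi$. By (i) and the induction hypothesis, $x_i(z)\le r_t+7\varepsilon$ for all $i<t$. Hence $y_t(z)\le r_t+w$. By (iii) and $\sigma\ge w$, we get $B+r_t-y_t(z)-z_t\ge0$. So $z\in\Omega_t$.

*Step 3: the trajectory moves slowly.* By Assumption 1, the trajectory driven by $\xi$ and delayed by $s$ periods solves (2) with the delayed inputs. Compare it with the trajectory driven by $U_s\xi$. The errors cancel after period $s$, so on $[1,T]$ the input differences are

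$$\Delta\rho=r-S^sr-\mathbf 1_{[1,s]}U_s\xi,\qquad\Delta g=K(\Delta\rho+B\mathbf 1_{[1,s]}).$$

Extend both by zero to $\mathbb R^N$. The entries of $r-S^sr$ lie in $[0,s/L]$ and sum to at most $s$, so $\|r-S^sr\|\le n/\sqrt L$. By (ii) and (iii),

$$\|\Delta\rho\|_*+K^{-1/2}\|\Delta g\|\le C\big(n/\sqrt L+\sigma\sqrt{\ell^3/n}\big)\le Cw/\sqrt{C_0}.$$

For large $C_0$, Proposition 2 gives $|F_t(U_s\xi)-F_{t-s}(\xi)|\le\varepsilon/2$, where $F_i=0$ for $i\le0$. Combining this with (i), for all $s\le n$,

$$|x_t-x_{t-s}|\le\varepsilon,\qquad|v_t-v_{t-s}|\le\sqrt\eta\,\varepsilon,\qquad|V_t-V_{t-s}|\le\eta n\varepsilon.\tag{12}$$

The same argument gives (12) at all earlier times. Consequently, for $i\le t$,

$$|y_i-x_i|\le\varepsilon\sum_j\phi_j\lceil j/n\rceil\le2\varepsilon.\tag{13}$$

Also $|e_i-e_t|\le2\varepsilon$ for $t-n<i\le t$.

*Step 4: the error is small.* If $t<n$, then $e_0=0$ gives $|e_t|\le2\varepsilon$. Otherwise sum (3) over $t-n<i\le t$. By (13) and (iv), the average of $r_i-y_i-\xi_i$ over these periods is within $5\varepsilon$ of $-e_t$. With (12) we obtain

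$$\Big|e_t-\frac1{\eta n}\sum_{t-n<i\le t}\nu_i\Big|\le6\varepsilon .$$

Since $\nu_i\ge0$, this gives $e_t\ge-6\varepsilon$.

Suppose $e_t>6\varepsilon$. Then some $\nu_i$ in the sum is positive. So $v_i=0$, and (12) gives $v_t\le\sqrt\eta\,\varepsilon$. By (13), $y_t\ge r_t$. Hence (iii) and (9) give

$$u_t\le\sqrt\eta\,\varepsilon+2KB\le\kappa\varepsilon .$$

Put $M=r_t+6\varepsilon\le2$. All earlier levels are at most $M$, and $u_t\le\kappa M$. Assumption 3 gives $x_t\le M$, a contradiction. This proves (11).

Since $\xi\in\Omega_T$, the trajectory is that of Algorithm 1. By (11) and (13), $|y_t-r_t|\le8\varepsilon=w$ for all $t\le T$. ∎

### A Change of Measure

Both lower bounds use the following standard consequence of the chain rule and data processing for relative entropy. Run one policy on two patients up to a bounded stopping time, obtaining laws $\mathbb P$ and $\mathbb P'$. Suppose that, along every history, the two lab means differ in at most $n'$ periods and by at most $w'$. Then every event $\mathcal E$ determined by the stopped record satisfies

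$$\mathbb P(\mathcal E)\log\frac1{\mathbb P'(\mathcal E)}-\log2\le\frac{n'w'^2}{2\sigma^2}.\tag{14}$$

Note also that $\tau^*\ge1$, because $y_1=0$.

### Proof of Theorem 2

Suppose a policy is $(\tau,\delta)$-safe for an integer $\tau\ge1$ below the stated bound. In this proof set

$$n=\min\Big\{\tau,\Big\lfloor\frac{\sigma^2\log T}{4000w^2}\Big\rfloor\Big\},\qquad\theta=\frac{6w}n,\qquad\lambda=\frac1{6n},\qquad J=\Big\lfloor\frac T{12\tau}\Big\rfloor-1 .$$

For small $c$,

$$\theta^2\tau\le1/4096,\qquad J/(\tau+1)\ge16\sqrt T.\tag{15}$$

When $n=\tau$, the first inequality follows from $w\le1/500$. The second uses only $\tau\le cT^{1/4}$.

*Step 1: the patients.* All patients have $y_t=x_{t-1}$. Let $h(x)=(1-\lambda)\max\{x/2,\,x-1/4\}$. The reference patient is $x_t=h(x_{t-1})+u_t$.

For $k\in\{1,\dots,6\tau\}$ and $D\in\{12\tau,24\tau,\dots,12J\tau\}$, patient $(k,D)$ is

$$x_t=h(x_{t-1})+u_t+d_{t-D},\qquad d_t=\int_{W_{t-1}}^{W_t}\psi(z)\,dz,$$

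where

$$W_t=\sum_{i\le t}\gamma_i^2,\qquad\gamma_i=\min\{2x_i,1\},\qquad\psi(z)=\theta\min\{(z-k)_+/n,\,1\}.$$

Here $W_t$ is the cumulative exposure of the binding site and $d_t$ is its overflow. We have $0\le d_t\le\theta\gamma_t^2\le x_t-h(x_t)$.

Assumption 1 is clear. If earlier levels are at most $M\le2$, then $h(x_{t-1})\le7M/8$ and $d_{t-D}\le2\theta M\le0.024M$. This gives Assumption 3.

*Step 2: passivity.* Regard $d$ as a function of $\gamma\in[0,1]^{t-1}$. Its derivative in direction $\dot\gamma$ is

$$\dot d_i=\big(\psi(W_i)-\psi(W_{i-1})\big)\dot W_{i-1}+2\psi(W_i)\gamma_i\dot\gamma_i .$$

The first term vanishes unless $W_{i-1}<k+n\le7\tau$, and in that case $|\dot W_{i-1}|\le2\sqrt{7\tau}\,\|\dot\gamma\|$. The increments of $\psi(W_i)$ lie in $[0,\theta/n]$ and sum to at most $\theta$. Hence $\|\dot d\|\le8\theta\sqrt{\tau/n}\,\|\dot\gamma\|$.

For two dose sequences put

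$$p_i=\Delta\gamma_i/2,\qquad P=\sum_{i<t}p_i^2,\qquad X=\sum_{i<t}\Delta x_i^2 .$$

The derivative bound and (15) give $\sum_{i<t}\Delta d_i^2\le P/(16n)$. Moreover

$$\Delta x_i-\Delta u_i=(1-\lambda)(\Delta x_{i-1}-p_{i-1}/2)+\Delta d_{i-D}.\tag{16}$$

Since $p_i$ lies between $0$ and $\Delta x_i$, we have $(\Delta x_i-p_i/2)^2\le\Delta x_i^2-3p_i^2/4$. By convexity of the square,

$$\|\Delta x-\Delta u\|^2\le(1-\lambda)\Big(X-\frac{3P}4\Big)+\frac{P}{16n\lambda}\le(1-\lambda)X-\frac P4 .$$

Therefore

$$2\langle\Delta u,\Delta x\rangle\ge Y:=\|\Delta u\|^2+\Delta x_t^2+\lambda X+P/4 .$$

Equation (16) also gives

$$\|\Delta x-S\Delta x\|^2\le\Delta x_t^2+3\big(\|\Delta u\|^2+\lambda X+9P/16\big)\le7Y .$$

So Assumption 2 holds with $a=1/16$. The same calculations with $d=0$ cover the reference patient.

*Step 3: choosing $k$.* For whatever doses are given, let $x^0$ be the levels they would produce in the reference patient. Call period $t$ *low* if $x^0_t<1-w$. Let $t_k$ be the first time at which $W_t$, computed from $x^0$, exceeds $k$. Let $\mathcal G_k$ be the event that $t_k\le8\tau$ and at most $n$ periods of $(t_k,t_k+3n]$ are low.

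If treatment of the reference patient succeeds, at most $\tau$ periods before $T$ are low. Every other period adds one to $W$, so all $t_k\le8\tau$. The $t_k$ are distinct, because $W$ grows by at most one per period. Each low period thus lies in at most $3n$ of the intervals $(t_k,t_k+3n]$, and $\mathcal G_k$ fails for at most $3\tau$ values of $k$.

Hence, under the reference law $\mathbb P_0$, some $k$ has $\mathbb P_0(\mathcal G_k)\ge(1-\delta)/2\ge7/16$. Fix this $k$.

*Step 4: choosing $D$.* Let $\mathcal E_D$ be the event that $t_k\le8\tau$, at most $\tau$ periods of $[1,D]$ are low, and some period of

$$I_D=[D+t_k,\ D+t_k+3n]$$

is low. When $t_k\le8\tau$ we have $I_D\subset(D,D+12\tau)$. So at most $\tau+1$ of the events $\mathcal E_D$ can occur together. Fix $D$ with $\mathbb P_0(\mathcal E_D)\le(\tau+1)/J$, and let $\mathbb P_1$ be the law for patient $(k,D)$.

*Step 5: the contradiction.* Patient $(k,D)$ agrees with the reference patient through period $D$, so $\mathbb P_1(\mathcal G_k)\ge7/16$. Put $t'=\min\{t_k,8\tau\}$. The gap $z_t=x_t-x_t^0$ vanishes before $D+t'$ and satisfies $0\le z_t\le z_{t-1}+\theta$.

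On $\mathcal G_k$, at least $2n$ periods of $(t_k,t_k+3n]$ are not low. After the first $n$ of them $W\ge k+n$, so each of the next $n$ has $d_t=\theta$.

Suppose in addition that no period of $I_D$ is low. Then $z_t=(1-\lambda)z_{t-1}+d_{t-D}$ on $I_D$. At the end of $I_D$ the gap is at least

$$\theta n(1-\lambda)^{3n}\ge3w .$$

The level is then at least $1+2w$, which produces an overdose by period $T$.

So $\mathcal G_k$ and success together imply $\mathcal E_D$, and $\mathbb P_1(\mathcal E_D)\ge7/16-1/8>1/4$.

Stop at period $D+t'+3n$. The stopped record determines $\mathcal E_D$. At most $3n$ lab means differ, each by at most $3n\theta=18w$. By (14) and (15),

$$\frac18\log T\le\frac14\log\frac J{\tau+1}-\log2\le\frac{486nw^2}{\sigma^2}\le0.1215\log T,$$

which is impossible.

The first inequality of (15) was used only in Step 2. Without Assumption 2, the argument therefore applies whenever $\tau\le cT^{1/4}$. ∎

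Corollary 1 follows by combining Theorems 1 and 2.

### Proof of Theorem 3

Set

$$n=\Big\lfloor\frac{\sigma^2\log(1/\delta)}{30w^2}\Big\rfloor,\qquad I=\Big\lfloor\frac{1-w}{12w}\Big\rfloor .$$

It suffices to rule out a $(\tau,\delta)$-safe policy with $1\le\tau\le\min\{nI/2,\,T/9\}$.

The reference patient has $x_t=u_t$. For $0\le i<I$ and $\tau+1<D\le5\tau+1$, patient $(i,D)$ has

$$x_t=u_t+(x_{t-D}/4-3wi)_+ .$$

This is (1) on a cycle of $D$ compartments. Take $h_1(z)=z/2$, $\Gamma_{21}=1/2$, lossless transport along the rest of the cycle, and $h_D(z)=(z-3wi)_+$.

Let $t_i$ be the first period $t\ge1$ with $u_t\ge12wi$. Define the event

$$\mathcal E_{i,D}=\big\{t_{i+1}\le\min\{\tau+1,\,t_i+n\}\ \text{ and }\ u_{t_{i+1}+D}\ge1-w\big\}.$$

If treatment of the reference patient succeeds, then $t_I\le\tau+1$. So $t_{i+1}-t_i\le n$ for at least half of the indices $i$. For each of these, at least $3\tau$ of the $4\tau$ delays satisfy $u_{t_{i+1}+D}\ge1-w$. Hence some pair has

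$$\mathbb P_0(\mathcal E_{i,D})\ge\tfrac38(1-\delta)\ge\tfrac13 .$$

On $\mathcal E_{i,D}$, patient $(i,D)$ has level at least $1+2w$ in period $t_{i+1}+D<T$. For that patient the event therefore has probability at most $\delta$.

Stop at period $D+\min\{t_{i+1},\,t_i+n,\,\tau+1\}$. The stopped record determines the event. At most $n$ lab means differ, each by at most $3w$. By (14),

$$\tfrac13\log(1/\delta)-\log2\le0.15\log(1/\delta),$$

which fails for $\delta\le1/100$. ∎
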